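# How many tests is a search worth? A sharp correction exponent for frequent dependency rules in noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract** A search for dependency rules inspects a small part of an exponential search space, but the data decide which part. Should the $p$-values be corrected for the rules that were evaluated, or for all rules that could have been? We answer this question for populations whose attributes are independent given an arbitrary latent variable and have conditional probabilities at most $q<1$. Suppose that an algorithm has made $t$ exact frequency counts in data with $n$ rows and $k$ attributes. However the counts were chosen, a correction factor $t^{1/(1-q)}(k\ln n)^{O(1)}$ controls the familywise error rate, once the corrected level is raised to a power arbitrarily close to one. This holds at finite sample sizes, for Fisher's exact test and the $\chi^2$-measure, and for rules of any length whose expected cell frequencies exceed $t^2$ by a polylogarithmic factor. The exponent $1/(1-q)$ is optimal, and the frequency requirement cannot be lowered to $t^{1-\varepsilon}$. The result also determines the limit of pruning. In large samples, $k^{(1-q\pm\varepsilon)l}$ counts are necessary and sufficient to identify a weak genuine rule of large fixed length $l$ hidden among independent attributes of frequency $q$.

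**Keywords** Dependency rule · Multiple testing · Adaptive data analysis · Fisher's exact test · Query complexity

## 1 Introduction

Rule discovery has two aims: the search should skip most of the search space, and its results should hold in future data. The Kingfisher algorithm of Hämäläinen [12] pursues the first aim by minimizing the number of frequency counts, and the second by ranking the rules with Fisher's exact test. It leaves open how small a $p$-value must be before a discovered rule can be trusted.

Consider a geneticist who searches for combinations of alleles that predispose to a disease. If she corrects only for the combinations that her program evaluated, she ignores that they were chosen because they looked promising. If she corrects for all combinations of $l$ alleles, the factor is of order $k^l$, however little work the program did. Both corrections have been used [3, 24].

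In this paper, we determine the correct exponent of the factor under two conditions. First, the attributes must be independent given some latent variable, with conditional probabilities at most $q<1$. The latent variable is unrestricted, so the attributes can be dependent in complicated ways. Second, the expected cell frequencies of a reported rule must exceed roughly $t^2$, where $t$ is the number of counts made so far. The answer is then that

$$t \text{ counts are worth } t^{1/(1-q)} \text{ tests,}$$

up to a polynomial in $k\ln n$ and an arbitrarily small loss in the exponent. The factor does not depend on the rule length, and the algorithm may count any events and use unlimited computation. The exponent is close to one for small $q$, and equals two for $q=1/2$.

We also give an algorithm that attains the exponent. Together, the two results determine how much any pruning principle can save. In large samples, finding a weak genuine rule among $S$ candidates over independent attributes takes about $S^{1-q}$ counts.

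Section 2 defines the problem, and Sect. 3 describes earlier work. The correction is proved in Sect. 4. Section 5 gives the matching algorithm and the consequences for search, and Sect. 6 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2 Problem statement

This section defines the rules, populations and algorithms that we study. Table 1 collects the notation. Throughout, $n,k\ge3$, and $C$ denotes a constant that depends only on $q$ and on an accuracy parameter $\eta$. Its value may change from line to line.

**Table 1** Basic notations

| Notation | Meaning |
|---|---|
| $R=\{A_1,\dots,A_k\}$ | Set of binary attributes |
| $X\subseteq R$ | Attribute set, or the event that all its attributes equal 1 |
| $m(E)$, $P(E)=m(E)/n$ | Absolute and relative frequency of event $E$ in the data |
| $\Pr(E)$ | Probability of $E$ in the population |
| $\psi_E=(1_E-\Pr(E))/\sqrt{\Pr(E)\Pr(\neg E)}$ | Standardized indicator |
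| $Z(f)=n^{-1/2}\sum_{i=1}^n f(\omega_i)$ | Normalized sum over the rows $\omega_i$ |
| $\lVert f\rVert$, $\langle f,g\rangle$ | $L^2$ norm and inner product |
| $\Pi_W$ | Orthogonal projection onto subspace $W$ |
| $\kappa=1/(1-q)$ | The correction exponent |

### 2.1 Rules and significance measures

The data consist of $n$ independent rows from a population on $\{0,1\}^k$. As in [12], a rule has the form $X\to A=a$, where $X\neq\emptyset$, $A\notin X$ and $a\in\{0,1\}$. Fisher's $p_F$ is the probability that a hypergeometric variable with the observed margins is at least $m(XA=a)$. The $\chi^2$-measure is the square of

$$\chi=\frac{\sqrt n\,\bigl(P(XA=a)-P(X)P(A=a)\bigr)}{\sqrt{P(X)P(\neg X)P(A)P(\neg A)}}.$$

**Definition 1** (*Spurious rule*) A rule is spurious if the events $X$ and $A$ are independent in the population.

The smallest expected cell frequency under independence is

$$\mu(X,A)=n\min\{\Pr(X),\Pr(\neg X)\}\min\{\Pr(A),\Pr(\neg A)\}.$$

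### 2.2 Noisy populations

**Definition 2** (*Noisy population*) Let $0<q<1$. A population is $q$-noisy if $A_i=A_i^*\theta_i$ for all $i$. Here the binary variables $A_1^*,\dots,A_k^*$ have an arbitrary joint distribution, and the $\theta_i$ are Bernoulli($q$) variables, independent of each other and of the $A_i^*$.

Equivalently, the attributes are independent given a latent variable, with conditional probabilities $\pi_i\le q$. To see this, draw $A_i^*$ with conditional probability $\pi_i/q$. By *pure noise* we mean the special case of independent attributes with frequency $q$.

### 2.3 Counting algorithms

**Definition 3** (*Counting algorithm*) At step $t$, a counting algorithm chooses any event $Q_t\subseteq\{0,1\}^k$ and receives the exact frequency $m(Q_t)$. The choice may depend on the earlier answers and on random bits. A rule is *evaluated by step $t$* if $m(X)$, $m(A)$ and $m(XA)$ are among the first $t$ counts.

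Kingfisher, Apriori and beam search are counting algorithms. Any rule that an algorithm wishes to report can be evaluated with three further counts.

### 2.4 The correction problem

We want a threshold, depending on $t$, that no evaluated spurious rule passes, except with probability $\alpha$. The threshold $\alpha/t$ already fails for greedy search.

*Example 1* In pure noise, divide $R\setminus\{A\}$ into $l$ equal groups. Start from $X=\emptyset$, and add from each group in turn the attribute that maximizes $Z'(X)=Z(q^{-|X|/2}1_X\psi_A)$. This takes about $2k$ counts. Since $B/\sqrt q=\sqrt q+\sqrt{1-q}\,\psi_B$,

$$Z'(XB)=\sqrt q\,Z'(X)+\sqrt{1-q}\,Z(q^{-|X|/2}1_X\psi_B\psi_A).$$

As $n\to\infty$, the last statistics become standard normal variables, independent of each other and of the earlier steps. Their maximum over a group is $(1+o(1))\sqrt{2\ln k}$ as $k\to\infty$. Summing the geometric series gives $p_F=k^{-c+o(1)}$, where $c\to(1+\sqrt q)/(1-\sqrt q)$ as $l\to\infty$. For $q=1/2$, this limit is about $5.8$.

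## 3 Related research

Bay and Pazzani [3] corrected for the number of candidates tested on each level. Webb [24, 25] corrected for the whole search space, and also studied evaluation on held-out data. Later methods discount untestable patterns [21] or calibrate the threshold by permutations [16]; see [13] for a survey. None of these bounds the correction needed by an arbitrary search in terms of the work that it does.

Adaptive data analysis gives bounds that do depend on the work. An algorithm with $t$ counts has at most $(n+1)^t$ transcripts, so this factor is always valid [9]; Russo and Zou [18] gave information-theoretic versions. When the final claim is unrestricted, a factor exponential in $t$ is needed [5]. Better guarantees have been obtained by perturbing the answers [2], by restricting the analyst [26], or by assuming that the evaluated models are similar [17]. We keep exact answers and an unrestricted analyst. What we use instead is that the final claim is a conjunction of noisy attributes.

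Limits on adaptive search in random structures have been proved for cliques [10] and for tree-indexed Gaussian fields [1]. These are the closest precedents of our question. There, a query reveals an edge or a value in the tree. Our queries are arbitrary overlapping counts in one finite sample.

Several ideas in the proofs are borrowed. Lemma 2 is in the spirit of trace inequalities from quantum information theory [6, 14], and Lemma 3 is an analogue of Chang's lemma [7]. Dividing the sample into blocks that stay independent given the transcript is a standard device of communication complexity; see [19] for a related statistical use. The multiscale argument is a form of chaining [8]. In Sect. 5, we use low-degree approximation [15] and Frieze's combination of second moments with concentration [11].

## 4 Correcting for the search

We first state the correction. The proof then has three parts: a subspace can predict only few rules, a short message reveals only a subspace, and adaptivity adds little to this.

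### 4.1 The main theorem

**Theorem 1** *For all $q,\eta\in(0,1)$ there is a constant $C$ with the following property. Consider any $q$-noisy population, any counting algorithm and any $\alpha\in(0,1)$. Put*

$$L=\ln n\ln k+\ln(1/\alpha),\qquad M_t=t^{1/(1-q)}(k\ln n)^C,\qquad \mu_t=Ct^2L^{10}.$$

*With probability at least $1-\alpha$, the following hold for all $t$ and all rules $X\to A=a$ evaluated by step $t$.*

(i) *If the rule is spurious and $\mu(X,A)\ge\mu_t$, then*
$$p_F>(\alpha/M_t)^{1+\eta}\quad\text{and}\quad\chi^2\le2(1+\eta)\ln(M_t/\alpha).$$

(ii) *If $\bar m=n\Pr(XA=a)\ge\mu_t$, then*
$$|m(XA=a)-\bar m|\le\sqrt{2(1+\eta)\,\bar m\ln(M_t/\alpha)}.$$

Part (i) gives strong control of the familywise error rate, since the population may contain any number of genuine rules. Part (ii) says that the frequencies of discovered rules, genuine or not, carry over to the population. The frequency condition concerns only the reported rules. The algorithm may count arbitrarily rare events on its way.

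We use two classical tail bounds. Let $S$ be a sum of independent mean-zero variables, each bounded by $K$ in absolute value, with total variance $\sigma^2$. *Bernstein's inequality* gives $\Pr(|S|>x\sigma)\le2e^{-x^2/4}$ for $0\le x\le\sigma/K$. *Kolmogorov's bounds* [20, Theorem 5.2.2] state that for every $\eta>0$ there is a $C$ such that

$$e^{-(1+\eta)x^2/2}\le\Pr(S\ge x\sigma)\le e^{-(1-\eta)x^2/2}\qquad\text{for } C\le x\le\sigma/(CK).\tag{1}$$

### 4.2 A subspace predicts few rules

Let $u_0,u_1\in\mathbb R^2$ be unit vectors with $\langle u_0,u_1\rangle=\sqrt q$. Fix $\eta\in(0,1)$, and put $\gamma=(\ln k)/\eta\ge1$ and $\kappa'=(1+\eta)\kappa$.

**Lemma 1** *Every positive semidefinite $2\times2$ matrix $S$ satisfies*

$$\sum_{x=0}^1\langle u_x,S^{1/\gamma}u_x\rangle^{\gamma\kappa'}\le e^{\kappa/k}(\operatorname{tr}S)^{\kappa'}.$$

*Proof* Let $z$ be a unit vector and $a_x=\langle u_x,z\rangle^2$. We first show that

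$$e^{-\kappa wa_0}+e^{-\kappa wa_1}\le(1+e^{-w})^\kappa\qquad(w\ge0).\tag{2}$$

Let $H$ be the binary entropy in natural units. The logarithm of the left side is the maximum over $\pi\in[0,1]$ of $H(\pi)-\kappa ws$, where $s=\pi a_0+(1-\pi)a_1$.

The matrix $\pi u_0u_0^\top+(1-\pi)u_1u_1^\top$ has determinant $(1-q)\pi(1-\pi)$. In the basis $z,z^\perp$, its diagonal entries are $s$ and $1-s$. Hence $s(1-s)\ge(1-q)\pi(1-\pi)$.

As a function of $s(1-s)$, the entropy $H(s)$ vanishes at zero and is increasing and concave. Indeed, its derivative $\ln((1-s)/s)/(1-2s)$ is positive and decreases as $s$ increases to $1/2$. It follows that $H(s)\ge(1-q)H(\pi)$. Therefore

$$H(\pi)-\kappa ws\le\kappa(H(s)-ws)\le\kappa\ln(1+e^{-w}),$$

which proves (2).

By homogeneity, we may assume $\operatorname{tr}S=1$. Write the eigenvalues of $S$ as $\lambda$ and $\lambda e^{-y}$, where $y\in[0,\infty]$ and $\lambda=1/(1+e^{-y})$. Let $z$ be an eigenvector for the second eigenvalue. Then

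$$\langle u_x,S^{1/\gamma}u_x\rangle=\lambda^{1/\gamma}\bigl(1-a_x(1-e^{-y/\gamma})\bigr).$$

Put $w=(1+\eta)\gamma(1-e^{-y/\gamma})$. By $1-x\le e^{-x}$ and (2), the sum in the lemma is at most $\lambda^{\kappa'}(1+e^{-w})^\kappa$.

If $y\le\eta\gamma$, then $1-e^{-x}\ge x/(1+x)$ gives $w\ge y$, and the bound is at most 1. Otherwise $w\ge\eta\gamma=\ln k$, and the bound is at most $e^{\kappa/k}$. □

The next lemma lets us apply Lemma 1 to one attribute at a time. Let $\mathcal H$ be a finite-dimensional Euclidean space. For an operator $G$ on $\mathbb R^2\otimes\mathcal H$ and a unit vector $u\in\mathbb R^2$, define the compression $G_u$ on $\mathcal H$ by $\langle h,G_uh'\rangle=\langle u\otimes h,G(u\otimes h')\rangle$.

**Lemma 2** *Let $G$ be positive semidefinite, and let $S$ be the partial trace of $G^\gamma$ over $\mathcal H$. Then $(\operatorname{tr}(G_u)^\gamma)^{1/\gamma}\le\langle u,S^{1/\gamma}u\rangle$.*

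*Proof* By continuity, we may assume that $G$ is positive definite. Let $h_i$ be an orthonormal eigenbasis of $G_u$ with eigenvalues $\lambda_i$, and put $\tau_i=\lambda_i^\gamma/\sum_j\lambda_j^\gamma$. Let $G_i$ and $S_i$ be the compressions of $G$ and $G^\gamma$ to $\mathbb R^2\otimes h_i$. Then $S=\sum_iS_i$ and $\langle u,G_iu\rangle=\lambda_i$.

The function $x^{1/\gamma}$ is operator concave. By the operator Jensen inequality, $V^\top Y^{1/\gamma}V\preceq(V^\top YV)^{1/\gamma}$ for every isometry $V$ and every $Y\succeq0$ [4, Ch. V]. These two facts give

$$S^{1/\gamma}\succeq\sum_i\tau_i(S_i/\tau_i)^{1/\gamma}\succeq\sum_i\tau_i^{1-1/\gamma}G_i .$$

Evaluating at $u$ yields $\sum_i\tau_i^{1-1/\gamma}\lambda_i=(\sum_i\lambda_i^\gamma)^{1/\gamma}$. □

**Theorem 2** *Let $k'\le k$. For $X\subseteq\{1,\dots,k'\}$, let $w_X$ be the tensor product with factor $u_1$ at the positions in $X$ and $u_0$ elsewhere. Let $a_X\in\mathcal H$ be arbitrary vectors of norm at most 1. Every $D$-dimensional subspace $W$ of $(\mathbb R^2)^{\otimes k'}\otimes\mathcal H$ satisfies*

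$$\sum_X\|\Pi_W(w_X\otimes a_X)\|^{2\gamma\kappa'}\le e^\kappa D^{\kappa'}.$$

*Proof* Lemmas 1 and 2 give

$$\sum_{x=0}^1\bigl(\operatorname{tr}(G_{u_x})^\gamma\bigr)^{\kappa'}\le e^{\kappa/k}(\operatorname{tr}G^\gamma)^{\kappa'}.$$

Start from $G=\Pi_W$ and apply this to each of the $k'$ factors in turn. We obtain $\sum_X(\operatorname{tr}(G_X)^\gamma)^{\kappa'}\le e^\kappa D^{\kappa'}$, where $G_X$ is the compression of $\Pi_W$ to $w_X\otimes\mathcal H$. Finally,

$$\|\Pi_W(w_X\otimes a_X)\|^2=\langle a_X,G_Xa_X\rangle\le(\operatorname{tr}(G_X)^\gamma)^{1/\gamma}.\qquad\square$$

The vectors $a_X$ will absorb all dependencies between the attributes. From now on, a row includes its hidden variables $A_i^*$ and $\theta_i$. A *rule statistic* is either $\psi_X\psi_{A=a}$ for a spurious rule, or $\psi_{XA=a}$ for any rule, whenever these are defined. Both have mean zero and norm one.

**Corollary 1** *In a $q$-noisy population, let $W$ be a space of functions of a row, of dimension at most $D$. For $0<\varepsilon\le1/2$, at most $D^{\kappa'}k^{C\ln(1/\varepsilon)}$ rule statistics $f$ have $\|\Pi_Wf\|\ge\varepsilon$.*

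*Proof* Assume $D\ge1$. Fix $A$, $a$ and the type of the statistic, at the cost of a factor $4k$. Let $\pi=\Pr(X)$ for the first type and $\pi=\Pr(XA=a)$ for the second. In both cases $\pi\le q^{|X|}$.

Split $f=f'+f''$, where $f'$ is $1_X\psi_{A=a}$ or $1_X1_{A=a}$, respectively, divided by $\sqrt{\pi(1-\pi)}$. Then

$$\|f'\|^2=\frac1{1-\pi}\le\kappa,\qquad\|f''\|^2=\frac\pi{1-\pi}\le\kappa q^{|X|}.$$

If $\|f''\|\ge\varepsilon/2$, then $|X|\le C\ln(1/\varepsilon)$, which leaves at most $k^{C\ln(1/\varepsilon)}$ sets. All other sets in question have $\|\Pi_Wf'\|\ge\varepsilon/2$.

For each attribute $A_i\ne A$, take $u_0=1$ and $u_1=\theta_i/\sqrt q$ in the two-dimensional space of functions of $\theta_i$. Let $\mathcal H$ be the space of functions of $A_1^*,\dots,A_k^*$ and of the noise variable of $A$. Then $f'=w_X\otimes a_X$ with $\|a_X\|\le\sqrt\kappa$. By Theorem 2, the number of remaining sets is at most $e^\kappa D^{\kappa'}(2\sqrt\kappa/\varepsilon)^{2\gamma\kappa'}$. Since $\gamma=(\ln k)/\eta$, this has the stated form. □

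### 4.3 A short message reveals a small subspace

Exact counts can reveal more than the linear span of the counted events. They can, for example, identify individual rows. The next lemma shows that bounded statistics are hardly affected by this.

**Lemma 3** *Let $\mathcal F$ be a finite family of mean-zero functions with $\|f\|\le1$ and $|f|\le K$, where $K\ge1$. For $r\ge2$ independent rows, put $\xi(f)=r^{-1/2}\sum_{i\le r}f(\omega_i)$. Let $c$ be a function of these rows with at most $e^b$ values, where $b\ge1$. Let $0<\delta<1$ and $D=\lceil144b/\delta^2\rceil$. If $r\ge3DK^2\ln r$, then there is a subspace $W$ of dimension less than $D$ such that*

$$\|\mathbb E[\xi(f)\mid c]\|\le\|\Pi_Wf\|+\delta\qquad\text{for all }f\in\mathcal F.$$

*Proof* The map $\Gamma f=\mathbb E[\xi(f)\mid c]$ is a linear contraction on the mean-zero functions. Select $f_1,f_2,\ldots\in\mathcal F$, for as long as possible, so that $\Gamma f_i$ has distance more than $\delta$ from the span of its predecessors.

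Suppose that fewer than $D$ functions are selected, and let $\Pi$ project onto the span of their images. Let $W$ be the orthogonal complement of the kernel of $\Pi\Gamma$. Then $\|\Gamma f\|\le\|\Pi\Gamma f\|+\delta\le\|\Pi_Wf\|+\delta$, as required.

It remains to exclude that $D$ functions are selected. Orthogonalization would give orthonormal functions $g_1(c),\dots,g_D(c)$ with $\mathbb E[g_i\xi(f_i)]>\delta$. Put $F_c=\sum_ig_i(c)f_i$ and $|g|^2=\sum_ig_i(c)^2$. Then

$$\mathbb E\,\xi(F_c)>\delta D,\qquad\mathbb E\|F_c\|^2\le D,\qquad\mathbb E|g|^2=D.\tag{3}$$

Let $G$ and $\hat G$ be the population and empirical Gram matrices of the $f_i$, and let $\mathcal E$ be the event $\hat G\preceq4(G+I)$. We use the matrix Chernoff inequality [22, Theorem 1.1] in the following form. If independent positive semidefinite $D\times D$ matrices have norms at most $\rho$, and their sum has expectation at most $I$, then the sum has norm above 4 with probability at most $De^{-1/\rho}$. Apply it to $(G+I)^{-1/2}\hat G(G+I)^{-1/2}$ with $\rho=DK^2/r$. Since $r\ge DK^2\ge4/\delta^2$,

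$$\Pr(\neg\mathcal E)\le Dr^{-3}\le\delta^2/(4rK^2).$$

As $|\xi(F_c)|\le|g|K\sqrt{Dr}$, the Cauchy–Schwarz inequality gives $\mathbb E[\xi(F_c);\neg\mathcal E]\le\delta D/2$.

Write $\|\cdot\|_r$ for the empirical norm. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that every fixed mean-zero $F$ satisfies

$$\mathbb E\exp\bigl(\xi(F)-\tfrac12\|F\|_r^2-\tfrac12\|F\|^2\bigr)\le1.$$

For $\lambda>0$, let $Y$ be this exponent with $F=\lambda F_c$. Summing over the values of $c$ gives $\mathbb Ee^Y\le e^b$, and hence $\mathbb E\max\{Y,0\}\le\ln(1+e^b)\le2b$.

On $\mathcal E$ we have $\|F_c\|_r^2\le4\|F_c\|^2+4|g|^2$. Therefore

$$\lambda\,\mathbb E[\xi(F_c);\mathcal E]\le2b+\tfrac92\lambda^2D.$$

Optimizing $\lambda$ gives $\mathbb E[\xi(F_c);\mathcal E]\le6\sqrt{bD}\le\delta D/2$. This contradicts (3). □

### 4.4 Adaptive counting

**Proposition 1** *For all $q,\eta\in(0,1)$ there is a constant $C$ with the following property. Consider a $q$-noisy population, a counting algorithm, $T\ge1$ and $\alpha\in(0,1)$, with $L$ as in Theorem 1. Let $\mathcal F$ consist of the rule statistics for which $\mu(X,A)$ or $n\Pr(XA=a)$, according to the type, is at least $CT^2L^{10}$. With probability at least $1-\alpha$, every $f\in\mathcal F$ whose rule is evaluated by step $T$ satisfies*

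$$Z(f)^2/2\le(1+\eta)\bigl(\kappa\ln T+\ln(1/\alpha)\bigr)+C\ln(k\ln n).$$

*Proof* We may assume that $\eta\le1/4$ and $\mathcal F\ne\emptyset$. It suffices to obtain a factor $1+O(\eta)$ with an absolute implied constant. After fixing the random bits and padding, the algorithm is deterministic and makes exactly $T$ counts.

Put $L_0=\ln n\ln k$. The rules in $\mathcal F$ have $nq^{|X|}\ge1$, so $\ln|\mathcal F|\le CL_0$. Let $J\ge2$ be the least integer with $\eta^{J-1}\le L_0^{-1/2}$, and put $\delta=\eta^J$. Then $\delta^{-2}\le CL_0$. Set

$$b=T\ln(n+1),\qquad B=C_1\sqrt L,\qquad N=\lceil C_2TL^5\rceil,\qquad\mu^*=C_3T^2L^{10}.$$

Here $\mu^*$ is the frequency threshold, and $C_1,C_2,C_3$ are chosen sufficiently large in this order. All $f\in\mathcal F$ are bounded by $K=\sqrt{\kappa n/\mu^*}$, and $1\le K\le\sqrt n$.

*Step 1: Blocks.* Form $N$ blocks of $r=\lfloor n/N\rfloor$ rows. The leftover rows contribute at most $NK/\sqrt n\le1$ to any $Z(f)$, and we condition on them. We have

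$$r/K^2\ge C_3TL^5/(4\kappa C_2).\tag{4}$$

Let $\xi(f)$ be the normalized sum of $f$ in a block, and let $y(f)$ be $\xi(f)$ clipped to $[-B,B]$. By (4), Bernstein's inequality and the choice of $C_1$,

$$\Pr(y(f)\ne\xi(f))\le2e^{-B^2/4}\le\frac{\alpha\delta^2}{4n^3|\mathcal F|}.$$

Thus no block sum is clipped, except with probability $\alpha/4$. Since $|\xi(f)|\le n$, we also have $\|y(f)-\xi(f)\|\le\delta/\sqrt n$. In particular, $\sqrt N\,|\mathbb Ey(f)|\le1$.

*Step 2: A fixed sequence of events.* Fix $Q_1,\dots,Q_T$, and let $c_t$ list the frequencies of $Q_1,\dots,Q_t$ in one block. Define

$$h_t=\mathbb E[y(f)\mid c_t],\qquad v_t(f)=\operatorname{Var}h_t.$$

The number $v_t(f)$ depends only on $f$ and $Q_1,\dots,Q_t$. It is nondecreasing in $t$ and at most 1.

By (4), Lemma 3 applies to $c_T$, with $D\le CTL_0\ln n$. It gives $\sqrt{v_T(f)}\le\|\Pi_Wf\|+2\delta$. For $1\le i<J$ we have $2\delta\le\eta^i/2$, so Corollary 1 yields

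$$\#\{f\in\mathcal F:v_T(f)\ge\eta^{2i}\}\le\Lambda_i:=\min\{|\mathcal F|,\,D^{\kappa'}k^{Ci}\}.\tag{5}$$

Put also $\Lambda_J=|\mathcal F|$.

Next let $V_t=\sum_{s\le t}(h_s-h_{s-1})^2$, so that $\mathbb EV_t=v_t(f)$. For every $s$,

$$\mathbb E\Bigl[\sum_{u\ge s}(h_u-h_{u-1})^2\Bigm|c_s\Bigr]\le4B^2+\operatorname{Var}(y(f)\mid c_s)\le5B^2.$$

Expand $V_t^j$, order the indices and condition successively. This gives $\mathbb EV_t^j\le j!(5B^2)^j$. Hence

$$\mathbb Ee^{\lambda V_t}\le\exp(\lambda v_t(f)+50B^4\lambda^2)\qquad\text{for }0\le\lambda\le1/(10B^2).$$

Write $V_{t,j}$ for the value of $V_t$ in block $j$. Taking $\lambda=\delta^2/(100B^4)$ shows that

$$\frac1N\sum_{j=1}^NV_{t,j}\le v_t(f)+\delta^2,\tag{6}$$

except with probability $\exp(-N\delta^4/(200B^4))$.

The algorithm sees only total frequencies, so it can generate at most $e^b$ sequences of events. We have $B^4/\delta^4\le CL^4$ and $\ln(4T|\mathcal F|e^b/\alpha)\le CTL$. By the choice of $C_2$, inequality (6) holds for all these sequences, all $t$ and all $f$, except with probability $\alpha/4$.

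*Step 3: A martingale.* Now run the algorithm. In round $t$, reveal the frequency of $Q_t$ in the $N$ blocks, one block at a time. The event $Q_t$ is determined by the earlier rounds.

Each possible history is an intersection of $N$ events, one for each block. Given a history, the blocks are therefore independent, and each is conditioned only on its own revealed frequencies. Let $h_{t,j}$ be $h_t$ for block $j$ and the events actually chosen. Then

$$d_{t,j}=(h_{t,j}-h_{t-1,j})/\sqrt N$$

are martingale differences, bounded by $2B/\sqrt N$.

If the rule of $f$ is evaluated, then $f$ is a linear combination of a constant and the counted indicators. In this case $h_T=y(f)$ in every block. When nothing is clipped, it follows that

$$|Z(f)|\le\Bigl|\sum_{t,j}d_{t,j}\Bigr|+2.\tag{7}$$

*Step 4: Phases.* For $1\le i<J$, let $\tau_i(f)$ be the first $t$ with $v_t(f)\ge\eta^{2i}$, or $T+1$ if there is none. Put $\tau_J=1$ and $\tau_0=T+1$. For $1\le i\le J$, phase $i$ of $f$ consists of the rounds $\tau_i\le t<\tau_{i-1}$.

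The phases partition the rounds, and the phase of a round is known before its frequencies are revealed. By (5), at most $\Lambda_i$ statistics have $\tau_i\le T$ in any run. By (6), the sum of $d_{t,j}^2$ over phase $i$ is at most

$$\eta^{2(i-1)}+\delta^2\le(1+\eta)\eta^{2(i-1)}.$$

Put

$$\ell_i=\ln(2^{i+2}\Lambda_i/\alpha),\qquad\lambda_i=\frac{\sqrt{2\ell_i}}{(1+\eta)\eta^{i-1}}.$$

Then $\lambda_i\le CL$, so $|\lambda_id_{t,j}|\le\eta$ by the choice of $C_2$. For either fixed sign, the product of $1\pm\lambda_id_{t,j}$ over phase $i$ has expectation 1. It equals 1 when $\tau_i>T$. Consequently,

$$\mathbb E\sum_{f:\,\tau_i(f)\le T}\ \prod_{\text{phase }i}(1\pm\lambda_id_{t,j})=\sum_f\Pr(\tau_i(f)\le T)\le\Lambda_i.$$

By Markov's inequality, these products are at most $e^{\ell_i}$ for all $i$, all $f$ and both signs, except with probability $\alpha/2$. Since $\ln(1+x)\ge x-(1+\eta)x^2/2$ for $|x|\le\eta$, we obtain

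$$\Bigl|\sum_{\text{phase }i}d_{t,j}\Bigr|\le(1+\eta)\eta^{i-1}\sqrt{2\ell_i}.$$

Let $\ell=\kappa'\ln D+\ln(1/\alpha)$. For $i<J$ we have $\ell_i\le\ell+Ci\ln k$. For the last phase, $\ell_J\le\ell+CL_0$ and $\eta^{J-1}\sqrt{L_0}\le1$. Summing over the phases in (7) gives

$$|Z(f)|\le\frac{1+\eta}{1-\eta}\sqrt{2\ell}+C\sqrt{\ln k}.$$

Square this using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, and note that $\ln D\le\ln T+C\ln(k\ln n)$. The three exceptional events have total probability at most $\alpha$. □

### 4.5 From rule statistics to significance measures

The following deterministic lemma is proved in Appendix A.

**Lemma 4** *For every $\eta\in(0,1)$ there is a $C$ with the following property. Suppose that $z\ge C$, $y\ge1$, $|Z(\psi_X)|\le y$, $|Z(\psi_A)|\le y$ and $\mu(X,A)\ge C(y^4+z^2)$. Put $Z=Z(\psi_X\psi_{A=a})$.*

(i) *If $|Z|\le z$, then $\chi^2\le(1+\eta)z^2$ and $p_F\ge e^{-(1+\eta)z^2/2}$.*

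(ii) *If $Z\ge z$, then $p_F\le e^{-(1-\eta)z^2/2}$.*

*Proof of Theorem 1* Apply Proposition 1 to each budget $T=1,2,4,\ldots\le n$, with accuracy $\eta/4$ and level $\alpha/(2+2\log_2n)$. This changes $L$ by at most a constant factor.

The frequency condition forces $t\le\sqrt n$, so some budget satisfies $t\le T<2t$. Except with probability $\alpha/2$, all relevant statistics therefore have $|Z(f)|\le z_t$, where

$$z_t^2/2=(1+\eta/4)\bigl(\kappa\ln t+\ln(1/\alpha)\bigr)+C\ln(k\ln n).$$

For $f=\psi_{XA=a}$, this gives (ii).

At most $e^{CL}$ rules satisfy the frequency condition. By Bernstein's inequality, all their statistics $Z(\psi_X)$ and $Z(\psi_A)$ are at most $y=C\sqrt L$ in absolute value, except with probability $\alpha/2$. Also $z_t^2\le CL$. If the constant in $\mu_t$ is large enough, Lemma 4(i) applies with accuracy $\eta/4$. Since $(1+\eta/4)^2<1+\eta$, part (i) follows. □

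## 5 Algorithm

We now give an algorithm that attains the exponent of Theorem 1. It counts only short attribute sets and predicts the long rules from them.

In this section, the consequent $A$ and the length $l$ are fixed, and $k\to\infty$. *With high probability* means with probability tending to one. Norms and standardized indicators refer to pure noise.

### 5.1 Predicting long rules

For $X\subseteq R\setminus\{A\}$ with $|X|=l$, put $f_X=\psi_X\psi_A$. Expanding $1_X=\prod_{B\in X}(q+\sqrt{q(1-q)}\,\psi_B)$ gives the orthonormal expansion

$$f_X=\sum_{\emptyset\ne S\subseteq X}\sqrt{\frac{q^{l-|S|}(1-q)^{|S|}}{1-q^l}}\;\psi_A\prod_{B\in S}\psi_B.$$

Fix $0<\varepsilon<\min\{q,1-q\}$, and let $\hat f_X$ retain the terms with $|S|\le j=\lfloor(1-q+\varepsilon/2)l\rfloor$. By the law of large numbers,

$$\nu_l^2:=\|f_X-\hat f_X\|^2=\frac{\Pr(\mathrm{Bin}(l,1-q)>j)}{1-q^l}\longrightarrow0\qquad(l\to\infty).$$

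If $|Y|=l$ and $|X\setminus Y|=d$, the same expansion gives

$$0\le\langle f_X,\hat f_Y\rangle\le\langle f_X,f_Y\rangle=\rho_d:=\frac{q^d-q^l}{1-q^l}\le q^d.\tag{8}$$

All these functions are bounded independently of $k$.

**Algorithm 5.1** Predict($A,l,j$)

```
Input:  consequent A, rule length l, counting depth j
Output: an evaluated rule of length l
Method:
1  for all S ⊆ R \ {A} with |S| ≤ j
2      count m(S) and m(SA)
3  for all X ⊆ R \ {A} with |X| = l
4      compute Z(f̂_X) from these counts
5  choose X with the largest value
6  count m(X) and m(XA), and output X → A
```

The algorithm makes at most $2k^j+2$ counts. For large $k$, this is at most $k^{(1-q+\varepsilon)l}$.

### 5.2 Optimality of the correction

The next lemma is proved in Appendix A.

**Lemma 5** *Let $0<s<1$, and let $l$ be sufficiently large in terms of $q$ and $s$. In pure noise with $n\ge k$, with high probability,*
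$$\max_{|X|=l}Z(f_X)\ge(1-o(1))\sqrt{2sl\ln k}.$$

**Theorem 3** *Let $l$ be sufficiently large in terms of $q$ and $\varepsilon$. In pure noise with $n\ge k$, Algorithm 5.1 outputs, with high probability, a rule with $p_F\le k^{-(1-\varepsilon)l}$.*

*Proof* Put $z=\sqrt{2l\ln k}$. By Bernstein's inequality and a union bound, with high probability $|Z(f_X-\hat f_X)|\le2\nu_lz$ for all $X$. By Lemma 5 with $s=1-\varepsilon/2$, the output satisfies

$$Z(f_X)\ge(\sqrt s-4\nu_l-o(1))z.$$

For large $l$, we have $\sqrt s-4\nu_l>\sqrt{1-\varepsilon}$. All statistics $Z(\psi_X)$ and $Z(\psi_A)$ are $O(\sqrt{\ln k})$ with high probability, and $\mu(X,A)=\Theta(n)$. Lemma 4(ii), with a small enough $\eta$, completes the proof. □

**Corollary 2** *For every $q$, the exponent $1/(1-q)$ in Theorem 1 cannot be decreased. Nor can the factor $t^2$ in $\mu_t$ be replaced by $t^\beta$ for any $\beta<1$. Both statements hold for every fixed $\alpha$.*

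*Proof* Suppose that an exponent $\vartheta<1/(1-q)$ were valid. Choose $\eta$ and $\varepsilon$ so that $(1+\eta)\vartheta(1-q+\varepsilon)<1-\varepsilon$. Take $l$ large compared with $C$, and $n=k^{2l}$. The output of Algorithm 5.1 is spurious and satisfies the frequency condition. By Theorem 3, it violates the supposed bound with high probability.

For the second claim, $nk$ counts reconstruct the data up to the order of the rows. It suffices to extend each occurring prefix of a row by one attribute at a time. Take $n=k^a$, where the integer $a$ satisfies $\beta(a+1)<a$. An algorithm can reconstruct the data, simulate Algorithm 5.1 and evaluate its output with $t\le k^{a+1}+3$ counts. The output satisfies the weakened frequency condition. Since $l$ can be arbitrarily large, it violates the bound. □

The first claim also shows that some assumption on the population is needed. Letting $q$ approach 1 rules out any fixed polynomial in $t$, $k$ and $\ln n$ as a correction for all populations.

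### 5.3 The number of counts needed to find a genuine rule

Fix $s>1$ and put $\lambda=\sqrt{2sl\ln k}$. Let $\Pr_X$ be the population with density $1+\lambda f_X/\sqrt n$ relative to pure noise. The attributes other than $A$ remain independent, but $X$ raises the probability of $A$. By Lemma 4, the rule $X\to A$ typically has $p_F=k^{-sl+o(1)}$. It is thus significant even after correcting for all rules of length $l$.

**Theorem 4** *Let $l$ be sufficiently large in terms of $q$, $\varepsilon$ and $s$, and let $n=k^{2l}$. Choose $X$ uniformly among the $l$-subsets of $R\setminus\{A\}$, and draw the data from $\Pr_X$.*

(i) *Algorithm 5.1 outputs $X$ with high probability, using at most $k^{(1-q+\varepsilon)l}$ counts.*

(ii) *Every counting algorithm that uses at most $k^{(1-q-\varepsilon)l}$ counts outputs $X$ with probability tending to zero.*

*Proof* Let $g$ be bounded and have mean zero in pure noise. Under $\Pr_X$, the statistic $Z(g)$ has mean $\lambda\langle f_X,g\rangle$ and variance at most $(1+o(1))\|g\|^2$.

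(i) With high probability, $Z(\hat f_X)\ge(1-\nu_l^2-o(1))\lambda$. Choose $d_0$ with $q^{d_0}+s^{-1/2}<1$. At most $k^l$ sets $Y$ have $|X\setminus Y|\ge d_0$, and $O(k^{d_0})$ sets have $1\le|X\setminus Y|<d_0$. By (8), (1) and a union bound, with high probability all $Y\ne X$ satisfy

$$Z(\hat f_Y)\le\Bigl(\max\bigl\{q^{d_0}+s^{-1/2},\;q+\sqrt{d_0/(sl)}\bigr\}+o(1)\Bigr)\lambda.$$

For large $l$, this is less than $Z(\hat f_X)$.

(ii) Let $\hat X$ be the output. We may assume that it is an $l$-subset of $R\setminus\{A\}$, and we evaluate it with three more counts. Apply Proposition 1 in pure noise with

$$\eta=\varepsilon/(4s),\qquad\alpha=k^{-(s-1+\varepsilon/2)l}.$$

The frequency condition holds, because $n=k^{2l}$ and $L=O(\ln^2k)$. Also $\kappa(1-q-\varepsilon)\le1-\varepsilon$. Except with probability $\alpha$, we obtain

$$Z(f_{\hat X})^2/2\le\bigl((s-\varepsilon/4)l+C\bigr)\ln k\le(s-\varepsilon/8)l\ln k,\tag{9}$$

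provided that $l$ is large.

Under $\Pr_X$, the log-likelihood ratio $\sum_i\ln(1+\lambda f_X(\omega_i)/\sqrt n)$ has mean $(1+o(1))\lambda^2/2$ and variance $O(\lambda^2)$. With high probability, the likelihood ratio is therefore at most $k^{sl+o(1)}$, and $Z(f_X)\ge(1-o(1))\lambda$. On this event, $\hat X=X$ implies that (9) fails.

Change the measure to pure noise and average over $X$. The events $\hat X=X$ are disjoint, so the success probability is at most

$$o(1)+\frac{k^{sl+o(1)}\alpha}{\binom{k-1}{l}}=o(1)+k^{-\varepsilon l/2+o(1)}.\qquad\square$$

Part (ii) covers every pruning principle and every heuristic that is based on frequencies, including the Lapis Philosophorum principle of [12]. For $q=1/2$, the optimal number of counts is about the square root of the number of candidate rules.

## 6 Conclusions and future research

For frequent rules in $q$-noisy populations, the statistical cost of a search is bounded by the number of counts that it makes. The correction grows as $t^{1/(1-q)}$, whatever the rule length and the search strategy, and no smaller exponent is valid. The same exponent governs the cost of finding a weak genuine rule.

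The results have clear limits. The constant $C$ has not been optimized, so Theorem 1 gives a growth law and not yet a practical threshold. Its frequency condition requires far more rows than counts, which excludes searches like the benchmark runs in [12]. Corollary 2 shows that such a condition is unavoidable for unrestricted algorithms, but the best power of $t$, between 1 and 2, remains open. Moreover, we measure counts and not running time: Algorithm 5.1 still ranks all candidates.

It would be valuable to know whether a bound on the running time gives a similar correction for rare rules. Another open question is the exponent for antecedents with negated attributes.

## Appendix A: Proofs of the auxiliary lemmas

*Proof of Lemma 4* Let $\zeta>0$ be small compared with $\eta$, and take $C$ large in terms of $\zeta$. Each of $P(X)$, $P(\neg X)$, $P(A)$ and $P(\neg A)$ differs from its population value by a relative error at most $y/\sqrt{\mu(X,A)}\le\zeta$. Direct expansion gives

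$$\frac{\sqrt n\,(P(XA=a)-P(X)P(A=a))}{\sqrt{\Pr(X)\Pr(\neg X)\Pr(A)\Pr(\neg A)}}=Z-\frac{Z(\psi_X)Z(\psi_{A=a})}{\sqrt n}.$$

The last term is at most $y^2/\sqrt n\le1\le\zeta z$ in absolute value. Hence $|Z|\le z$ implies $|\chi|\le(1+O(\zeta))z$, and $Z\ge z$ implies $\chi\ge(1-O(\zeta))z$.

Let $H$ be the hypergeometric variable in Fisher's test, and put $\sigma^2=nP(X)P(\neg X)P(A)P(\neg A)$. Then

$$p_F=\Pr(H-\mathbb EH\ge\chi\sigma),\qquad\operatorname{Var}H=\frac n{n-1}\sigma^2,\qquad\sigma^2\ge\frac{(1-\zeta)^4}4\mu(X,A).$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [23]. Since both $z$ and $\sigma/z$ are large, (1) applies at $x=(1\pm O(\zeta))z$. Monotonicity of the tail gives both claims. □

*Proof of Lemma 5* Put $z=\sqrt{2sl\ln k}$, and let $U$ count the sets with $Z(f_X)\ge z$. By (1), $\mathbb EU=k^{(1-s)l+o(1)}$.

There are $O(k^{l+d})$ ordered pairs with $|X\setminus Y|=d$. Apply (1) to $Z(f_X+f_Y)$, which has variance $2(1+\rho_d)$. It shows that both sets are counted with probability at most $k^{-2sl/(1+\rho_d)+o(1)}$. Thus

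$$\frac{\mathbb EU^2}{(\mathbb EU)^2}\le\sum_{d=0}^lk^{\,d-l+2sl\rho_d/(1+\rho_d)+o(1)}.$$

Apart from the $o(1)$ term, every exponent is nonpositive:

- For $d\le(1-s)l$, use $2\rho_d/(1+\rho_d)\le1$.
- For $(1-s)l<d<l$, the exponent is at most $-1+2lq^{(1-s)l}$, which is negative for large $l$.
- For $d=l$, we have $\rho_l=0$.

Hence $\Pr(U>0)\ge k^{-o(1)}$.

Changing one row changes $\max_XZ(f_X)$ by $O(n^{-1/2})$. By the bounded differences inequality, the maximum deviates from its mean by more than $x$ with probability at most $2e^{-cx^2}$, where $c>0$ depends only on $q$ and $l$. Its mean is therefore at least $z-o(\sqrt{\ln k})$. A second application of the inequality proves the lemma. □
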